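\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\U}{\mathbb U}
\newcommand{\F}{\mathbb F}
\newcommand{\Ham}{\mathbb H}
\newcommand{\Ad}{\mathbb S}
\newcommand{\G}{\mathcal G}
\newcommand{\Z}{\mathcal Z}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{\bf A Short Proof of the Team Minimum Principle over Convex Classes
of Decentralized Strategies with Noisy Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the minimum principle of Charalambous and Ahmed for
stochastic differential teams with decentralized noisy information. The
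dynamics are $C^1$ with bounded derivatives, the costs are $C^1$ with gradients
of linear growth, and the action sets are closed and convex. One contraction
estimate solves both the state and the adjoint equation. One identity for the
increment of the pay-off gives necessity and, under convexity, sufficiency.
The proof does not differentiate the state, and it uses neither It\^o's formula
nor an existence theorem for backward equations.

As in the original argument, strategies are compared within the convex class
determined by given filtrations. When each competitor generates its own
filtrations, we obtain the necessary conditions under the original density
assumption, and we show by an example that they can fail without it.
\end{abstract}

\noindent{\bf Index Terms.} Stochastic Teams, Decentralized Information,
Minimum Principle, Adjoint Process, Innovations.

\section{Introduction}

We prove the necessary conditions for team optimality of Charalambous and
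Ahmed \cite[Theorem 2]{CA}. They state that the gradient of the Hamiltonian in
the action of each Decision Maker (DM), conditioned on the information of that
DM, satisfies a variational inequality. The theorem covers innovations
strategies, feedback strategies under a density assumption, and distributed
filtering.

The derivation in \cite{CA} adjoins the observations to the state and appeals
to \cite{CAI}, which builds on \cite{AC}. It follows the method of convex
perturbations \cite{Bensoussan,Carmona}, the shortest earlier route known to us.
In that method one solves the state equation, proves that the difference
quotients of the state converge to a variational process, and passes to the
limit again in the pay-off. One then constructs the adjoint process, usually by
the existence theorem of \cite{PP}, and eliminates the variational process by
It\^o's product rule. Another route, due to Jourani and Silva \cite{JS}, derives
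the centralized principle from a multiplier rule based on metric regularity.

Here we take as unknown the pair formed by the drift and the diffusion of the
state. The state equation is then a contraction in a Hilbert space, and the
adjoint equation is a transposed linear equation governed by the same estimate.
Duality follows from Fubini's theorem and the It\^o isometry. The adjoint cancels
the increment of the state \emph{before} any limit is taken, so a Lipschitz bound
on that increment suffices. This removes the convergence proof for the
variational process, the separate estimates for the backward equation, and the
product rule with its local martingale terms. The inequalities of Gronwall and
Burkholder--Davis--Gundy are not needed either.

The ingredients have precedents, and our contribution is the shorter argument
assembled from them. The Hilbert space of drift and diffusion pairs, and the
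construction of the adjoint by the Riesz theorem, appear in \cite{AC}.
Lemma~\ref{volterra}(2) is essentially Proposition 3.1 of Backhoff and Silva
\cite{BS}, proved there with It\^o's formula. The same identity underlies the
transposition solutions of L\"u and Zhang \cite{LZ}. Increment formulas go back to
Rozonoer \cite{Rozonoer}. The one used here is familiar from sufficiency proofs,
including \cite[Theorem 3]{CA}, and Kerimkulov, \v{S}i\v{s}ka and Szpruch
\cite{KSS} use it, under second-derivative bounds, to analyze an algorithm.
The exponential weight is Bielecki's \cite{Bielecki}, and the projection argument
is standard for variational inequalities \cite{KiSt}.

One point in the statement needs care. The strategy sets of \cite{CA} are
treated there as fixed closed convex sets, although the filtrations that define
them depend on the strategy. We prove the theorem in full in that convex setting.
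If the filtrations are instead recomputed for every competitor, the feedback
and filtering assertions remain true, and we prove them too. Under this second
reading the innovations assertion is false without a further hypothesis.

Our objectives are the following.

\textbf{(a)} Prove the necessary conditions for team and person-by-person
optimality over the convex strategy sets, and their sufficiency when the
Hamiltonian and the terminal cost are convex.

\textbf{(b)} Deduce the necessary conditions for recomputed filtrations under
the density assumption.

\textbf{(c)} Show that this assumption cannot simply be omitted in {\bf (b)}.

Section~\ref{formulation} describes the team problem. Sections~\ref{strong}
and~\ref{smp} contain the proof, Section~\ref{example} the example, and
Section~\ref{conclusion} some closing comments.

\section{Distributed Stochastic Differential Team Games}
\label{formulation}

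Let $w=(W,B)$ be a standard Brownian motion in $\R^m\times\R^k$, independent of
an $\R^n$-valued random variable $x_0$. Let $\{\F_t:t\in[0,T]\}$ be the filtration
generated by $x_0$ and $w$. Every filtration is completed and made right
continuous, and ``adapted'' means progressively measurable. Matrices carry the
inner product $\la a,b\ra=\operatorname{tr}(a^*b)$. For a Euclidean space $V$,
let $L^2_\F(V)$ be the Hilbert space of square integrable adapted $V$-valued
processes, with
\[
 (a,b)_2=\E\int_0^T\la a(t),b(t)\ra\,dt,\qquad \|a\|^2=(a,a)_2 .
\]
Besides the It\^o integral and its isometry, we use two standard facts.
\begin{itemize}
\item \emph{Martingale representation.} Every square integrable
$\F_T$-measurable vector $\eta$ equals $\E\{\eta|\F_0\}+\int_0^Tq\,dw$ for some
square integrable adapted $q$ \cite[Section 3.4]{KaSh}. (The presence of $x_0$ is
harmless, since products $\eta_1(x_0)\eta_2(w)$ span a dense subspace.)
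\item \emph{Optional projection.} For $g\in L^2_\F(V)$ and a subfiltration
$\{\G_t\}$, some $\{\G_t\}$-adapted process equals $\E\{g(t)|\G_t\}$ for almost
every $t$ \cite[Chapter VI]{DM}. We always take this version.
\end{itemize}

\subsection{Distributed Stochastic System}

DM $i$, for $i=1,\ldots,N$, has the action set $\A^i\subset\R^{d_i}$. Put
$\A=\times_i\A^i\subset\R^d$, and let $\U$ be the set of $\A$-valued elements of
$L^2_\F(\R^d)$. For $u=(u^1,\ldots,u^N)\in\U$, the joint state $x=x^u$ of the
subsystems and the observations $y=(y^1,\ldots,y^N)$ satisfy
\begin{align}
 dx(t)&=f(t,x(t),u_t)\,dt+\sigma(t,x(t),u_t)\,dW(t),& x(0)&=x_0,\label{state}\\
 dy^i(t)&=h^i(t,x(t),y(t))\,dt+D^{i,\frac12}(t)\,dB^i(t),& y^i(0)&=0,\label{obs}
\end{align}
where $B=(B^1,\ldots,B^N)$. The filtration $\G^{i,u}$ of DM $i$ is one of the
following.

\textbf{(FIS): Feedback Information Structures.} $\G^{i,u}$ is the filtration
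$\G^{y^i}$ generated by $y^i$.

\textbf{(IIS): Innovations Information Structures.} $\G^{i,u}$ is generated by
\[
 I^i(t)=y^i(t)-\int_0^t\E\big\{h^i(s,x(s),y(s))\,\big|\,\G_s^{y^i}\big\}\,ds .
\]
All results below apply to both. Let $\U^i(u)$ be the set of square integrable
$\G^{i,u}$-adapted processes with values in $\A^i$, and put
\[
 \U(u)=\times_{i=1}^N\U^i(u),\qquad \Ad=\{u\in\U:\ u\in\U(u)\}.
\]
The closed convex set $\U(u)$ is denoted in \cite{CA} by $\U^{(N),y^u}[0,T]$ or
$\U^{(N),I^u}[0,T]$. We call the elements of $\Ad$ admissible.

\subsection{Pay-off Functional and Team Games}

The DMs minimize the common pay-off
\[
 J(u)=\E\Big\{\int_0^T\ell(t,x^u(t),u_t)\,dt+\varphi(x^u(T))\Big\}.
\]

\begin{problem}[Team optimality]\label{team}
Find $u^o\in\Ad$ with $J(u^o)\le J(u)$ for all $u\in\U(u^o)$.
\end{problem}

\begin{problem}[Person-by-person optimality]\label{pbp}
Find $u^o\in\Ad$ with $J(u^o)\le J(u)$ for all $u\in\U(u^o)$ that differ from
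$u^o$ in one component only.
\end{problem}

These are the problems over convex strategy sets. Recomputing the filtrations
for each competitor gives a third problem.

\begin{problem}[Closed-loop team optimality]\label{closed}
Find $u^o\in\Ad$ with $J(u^o)\le J(u)$ for all $u\in\Ad$.
\end{problem}

\begin{remark}\label{filtering}
In distributed filtering $f$ and $\sigma$ do not depend on $u$, and hence neither
do the filtrations. Then $\Ad=\U(u)$ for every $u$, so Problems~\ref{team}
and~\ref{closed} coincide.
\end{remark}

\section{Strong Solutions and Duality}
\label{strong}

The following conditions are in force throughout.

\begin{assumptions}[Main assumptions]\label{main}\mbox{}
\begin{itemize}
\item[(A1)] $\E|x_0|^2<\infty$, and each $\A^i$ is nonempty, closed and convex.
\item[(A2)] $f$ and $\sigma$ are continuous, and are $C^1$ in $(x,u)$ with
uniformly bounded derivatives.
\item[(A3)] Each $h^i$ is continuous, and is Lipschitz in $(x,y)$ uniformly in
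$t$. Each $D^{i,\frac12}$ is bounded and Borel.
\item[(A4)] $\ell$ is Borel, $\ell(t,\cdot,\cdot)$ and $\varphi$ are $C^1$,
$\int_0^T|\ell(t,0,a)|\,dt<\infty$ for some $a\in\A$, and
\[
 |\ell_x(t,x,u)|+|\ell_u(t,x,u)|\le C(1+|x|+|u|),\qquad
 |\varphi_x(x)|\le C(1+|x|).
\]
\end{itemize}
\end{assumptions}

These follow from the hypotheses of \cite[Theorem 2]{CA}, where the state is
taken to be of second order and the pay-off is understood to be finite. We do not
require bounded action sets or Lipschitz decision laws, and $\sigma$ may depend
on $u$.

Let $\Z=L^2_\F(\R^n\times\R^{n\times(m+k)})$. The semimartingale with intensity
$z=(a,b)\in\Z$ is
\[
 \Lambda z(t)=\int_0^ta(s)\,ds+\int_0^tb(s)\,dw(s).
\]
For $\beta>0$ we also use the equivalent norm
$\|z\|_\beta^2=\E\int_0^Te^{-\beta t}|z(t)|^2dt$. The first lemma bounds $\Lambda$
and identifies its transpose.

\begin{lemma}\label{volterra}\mbox{}
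\begin{itemize}
\item[(1)] For $z\in\Z$,
\begin{equation}\label{bound}
 \E|\Lambda z(t)|^2\le(1+T)\,\E\int_0^t|z(s)|^2ds,\qquad
 \|\Lambda z\|_\beta^2\le\frac{1+T}{\beta}\,\|z\|_\beta^2 .
\end{equation}
\item[(2)] Let $g\in L^2_\F(\R^n)$ and $\xi\in L^2(\F_T;\R^n)$. A pair
$p=(\psi,q)\in\Z$ satisfies
\begin{equation}\label{backward}
 d\psi(t)=-g(t)\,dt+q(t)\,dw(t),\qquad\psi(T)=\xi,
\end{equation}
for a continuous representative of $\psi$, if and only if
\begin{equation}\label{duality}
 (p,z)_2=(g,\Lambda z)_2+\E\la\xi,\Lambda z(T)\ra,\qquad\forall z\in\Z.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
{\bf (1)} The first bound follows from the Cauchy--Schwarz inequality and the
isometry. For the second, multiply by $e^{-\beta t}$, integrate, and use
$\int_s^Te^{-\beta t}dt\le e^{-\beta s}/\beta$.

{\bf (2)} Put $\eta=\xi+\int_0^Tg\,dt$. Equation (\ref{backward}) says that
\[
 \psi(t)=\psi(0)-\int_0^tg\,ds+\int_0^tq\,dw,\qquad
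 \eta=\psi(0)+\int_0^Tq\,dw .
\]
By martingale representation it has a solution in $\Z$. At most one $p$ satisfies
(\ref{duality}), so it suffices to show that every solution of (\ref{backward})
does. For $z=(a,0)$, Fubini's theorem turns the right side of (\ref{duality}) into
\[
 \E\int_0^T\Big\la\xi+\int_t^Tg\,ds,\ a(t)\Big\ra dt=(\psi,a)_2,
\]
because $\psi(t)=\E\{\xi+\int_t^Tg\,ds\,|\,\F_t\}$. For $z=(0,b)$ the process
$\Lambda z$ is a martingale, so
$\E\la g(t),\Lambda z(t)\ra=\E\la g(t),\Lambda z(T)\ra$. The right side is then
$\E\la\eta,\int_0^Tb\,dw\ra=(q,b)_2$, by the isometry.
\end{proof}

Collect the coefficients of (\ref{state}) into $F=(f,[\sigma\ \ 0])$, with values
in $\R^n\times\R^{n\times(m+k)}$. By (A2), $F$ has linear growth and a Lipschitz
constant $K>0$ in $(x,u)$. Fix $\beta=4K^2(1+T)$, so that
\begin{equation}\label{half}
 K\|\Lambda z\|_\beta\le\tfrac12\|z\|_\beta,\qquad\forall z\in\Z.
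\end{equation}

\begin{lemma}\label{forward}
For every $u\in\U$, the system (\ref{state}), (\ref{obs}) has a unique continuous
solution in $L^2_\F(\R^{n+k})$. There is a constant $C$ such that
\begin{equation}\label{lipschitz}
 \sup_{t\le T}\E|x^u(t)-x^v(t)|^2\le C\|u-v\|^2,\qquad\forall u,v\in\U.
\end{equation}
\end{lemma}

\begin{proof}
The solutions of (\ref{state}) are the processes $x_0+\Lambda z$ with
$z=F(\cdot,x_0+\Lambda z,u)$. By (\ref{half}) the right side is a contraction of
$\Z$, so there is exactly one such $z=z^u$. Moreover,
\[
 \|z^u-z^v\|_\beta\le\tfrac12\|z^u-z^v\|_\beta+K\|u-v\|_\beta,
\]
which together with (\ref{bound}) gives (\ref{lipschitz}). Only the Lipschitz and
growth conditions were used, so the argument also applies to the pair $(x,y)$.
\end{proof}

By (\ref{bound}) we have $\sup_t\E|x^u(t)|^2<\infty$, so $J$ is finite on $\U$
by (A4).

\section{Optimality Conditions for Noisy Information Structures}
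\label{smp}

Write $p=(\psi,q)$, and split $q=[q_{11}\ \ q_{12}]$ according to $w=(W,B)$.
The Hamiltonian is
\[
 \Ham(t,x,p,u)=\la F(t,x,u),p\ra+\ell(t,x,u)
 =\la f,\psi\ra+\operatorname{tr}(q_{11}^*\sigma)+\ell .
\]
Fix any $u^o\in\U$, with state $x^o=x_0+\Lambda z^o$. Its adjoint equation is
\begin{equation}\label{adjoint}
\begin{aligned}
 d\psi(t)&=-\Ham_x(t,x^o(t),p(t),u^o_t)\,dt+q_{11}(t)\,dW(t)+q_{12}(t)\,dB(t),\\
 \psi(T)&=\varphi_x(x^o(T)).
\end{aligned}
\end{equation}
A superscript $o$ on a function denotes evaluation along $(x^o,u^o)$. In
particular, $\varphi_x^o=\varphi_x(x^o(T))$.

\begin{lemma}\label{adjointlemma}
Equation (\ref{adjoint}) has a unique solution
$p^o=(\psi^o,[q^o_{11}\ \ q^o_{12}])$ in $\Z$.
\end{lemma}

\begin{proof}
Since $\Ham_x=F_x^*p+\ell_x$, Lemma~\ref{volterra}(2) shows that $p\in\Z$ solves
(\ref{adjoint}) if and only if
\[
 \big(p,(\mathrm{Id}-F_x^o\Lambda)z\big)_2=c(z)\quad\forall z\in\Z,
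 \qquad\text{where}\quad
 c(z)=(\ell_x^o,\Lambda z)_2+\E\la\varphi_x^o,\Lambda z(T)\ra .
\]
The functional $c$ is bounded, by (A4) and (\ref{bound}). By (\ref{half}),
$F_x^o\Lambda$ has norm at most $\frac12$ for $\|\cdot\|_\beta$, so
$\mathrm{Id}-F_x^o\Lambda$ has a bounded inverse on $\Z$. Thus the condition says
exactly that $p$ is the Riesz representative of
$c\circ(\mathrm{Id}-F_x^o\Lambda)^{-1}$.
\end{proof}

From now on $\Ham^o$, $\Ham_x^o$ and $\Ham_u^o$ are evaluated at
$(t,x^o(t),p^o(t),u^o_t)$. The next lemma yields both necessity and sufficiency.

\begin{lemma}\label{increment}
For $u\in\U$, put $\delta=x^u-x^o$. Then
\begin{equation}\label{identity}
 J(u)-J(u^o)=(\Ham_u^o,u-u^o)_2+R(u),
\end{equation}
where
\begin{align}
 R(u)={}&\E\int_0^T\Big\{\Ham(t,x^u,p^o,u)-\Ham^o-\la\Ham_x^o,\delta\ra
 -\la\Ham_u^o,u-u^o\ra\Big\}dt\nonumber\\
 &+\E\Big\{\varphi(x^u(T))-\varphi(x^o(T))-\la\varphi_x^o,\delta(T)\ra\Big\}.
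 \label{remainder}
\end{align}
Moreover, $R(u)=o(\|u-u^o\|)$ as $u\to u^o$ in $\U$. In particular, $J$ is
continuous on $\U$.
\end{lemma}

\begin{proof}
Since $\ell=\Ham-\la F,p^o\ra$,
\[
 J(u)-J(u^o)=\E\int_0^T\big\{\Ham(t,x^u,p^o,u)-\Ham^o\big\}dt-(p^o,z^u-z^o)_2
 +\E\big\{\varphi(x^u(T))-\varphi(x^o(T))\big\}.
\]
As $\Lambda(z^u-z^o)=\delta$, (\ref{duality}) gives
$(p^o,z^u-z^o)_2=(\Ham_x^o,\delta)_2+\E\la\varphi_x^o,\delta(T)\ra$. This proves
(\ref{identity}).

Put $\Delta=(\delta,u-u^o)$. For $\lambda\in[0,1]$, let $\Gamma_\lambda$ be the
gradient of $\Ham(t,\cdot,p^o,\cdot)$ at $(x^o,u^o)+\lambda\Delta$, and let
$\gamma_\lambda=\varphi_x(x^o(T)+\lambda\delta(T))$. Then
\[
 R(u)=\int_0^1\Big\{(\Gamma_\lambda-\Gamma_0,\Delta)_2
 +\E\la\gamma_\lambda-\gamma_0,\delta(T)\ra\Big\}d\lambda .
\]
By (\ref{lipschitz}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{small}
 |R(u)|^2\le C\|u-u^o\|^2\int_0^1\Big\{\|\Gamma_\lambda-\Gamma_0\|^2
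 +\E|\gamma_\lambda-\gamma_0|^2\Big\}d\lambda .
\end{equation}
Along any sequence $u\to u^o$, both $\Delta$ and $\delta(T)$ tend to zero in
$L^2$. Along a subsequence they therefore tend to zero almost everywhere and have
square integrable majorants. The gradients are continuous, and (A2), (A4) give
\[
 |\Gamma_\lambda|\le C(1+|p^o|+|x^o|+|u^o|+|\Delta|),\qquad
 |\gamma_\lambda|\le C(1+|x^o(T)|+|\delta(T)|).
\]
By dominated convergence the integral in (\ref{small}) tends to zero along this
subsequence. Since the sequence was arbitrary, it tends to zero as $u\to u^o$.
\end{proof}

\subsection{Necessary Conditions of Optimality}

\begin{theorem}[Necessary conditions for team and person-by-person optimality]
\label{necessary}
Suppose Assumptions~\ref{main} hold, and let $u^o$ solve Problem~\ref{team} or
Problem~\ref{pbp}, for (FIS) or (IIS). Then the following hold.
\begin{itemize}
\item[(1)] There is a square integrable semimartingale $m^o$ whose intensity
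$(\psi^o,[q_{11}^o\ \ q_{12}^o])$ is the unique solution of (\ref{adjoint}) in
$\Z$.
\item[(2)] For all $u\in\U(u^o)$,
\begin{equation}\label{vi}
 \sum_{i=1}^N\E\int_0^T\la\Ham^o_{u^i}(t),u^i_t-u^{i,o}_t\ra\,dt\ge0 .
\end{equation}
\item[(3)] For each $i$ and almost every $t$, outside a null set of
$\G_t^{i,u^o}$,
\begin{equation}\label{pointwise}
 \Big\la\E\big\{\Ham^o_{u^i}(t)\,\big|\,\G_t^{i,u^o}\big\},\ a-u_t^{i,o}\Big\ra
 \ge0,\qquad\forall a\in\A^i .
\end{equation}
\end{itemize}
Moreover, each summand in (\ref{vi}) is nonnegative.
\end{theorem}

\begin{proof}
{\bf (1)} Take $m^o=\Lambda p^o$, with $p^o$ from Lemma~\ref{adjointlemma}.

{\bf (2)} For $0<\varepsilon\le1$, replace $u^{i,o}$ by
$u^{i,o}+\varepsilon(u^i-u^{i,o})\in\U^i(u^o)$ and keep the other components.
Optimality and Lemma~\ref{increment} give
$0\le\varepsilon(\Ham^o_{u^i},u^i-u^{i,o})_2+o(\varepsilon)$. Hence each summand
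is nonnegative.

{\bf (3)} Let $g_t$ be the conditional expectation in (\ref{pointwise}), and let
$v_t$ be the point of $\A^i$ nearest to $u_t^{i,o}-g_t$. The nearest point map is
Lipschitz, so $v\in\U^i(u^o)$. It is characterized by
\begin{equation}\label{projection}
 \la g_t+v_t-u_t^{i,o},\ a-v_t\ra\ge0,\qquad\forall a\in\A^i .
\end{equation}
Taking $a=u_t^{i,o}$, integrating, and using {\bf (2)}, we obtain
\[
 \|v-u^{i,o}\|^2\le-(g,v-u^{i,o})_2=-(\Ham^o_{u^i},v-u^{i,o})_2\le0 .
\]
So $v=u^{i,o}$ almost everywhere, and (\ref{projection}) becomes
(\ref{pointwise}).
\end{proof}

This proves Theorem 2 and Corollary 1 of \cite{CA} over the convex strategy sets,
for innovations strategies, feedback strategies and filtering. No density
assumption was needed. For Problem~\ref{closed} we use that assumption
\cite[Assumptions 3]{CA} in the following form.

\begin{assumptions}\label{density}
There are fixed subfiltrations $\mathcal F^1,\ldots,\mathcal F^N$ of $\F$ such
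that $\Ad$ is a dense subset of
$\overline\U=\{u\in\U:\ u^i\text{ is $\mathcal F^i$-adapted for every }i\}$.
\end{assumptions}

By Remark~\ref{filtering}, this holds automatically in distributed filtering.

\begin{corollary}[Necessary conditions for closed-loop optimality]\label{cor}
Suppose Assumptions~\ref{main} and~\ref{density} hold, and let $u^o$ solve
Problem~\ref{closed}, for (FIS) or (IIS). Then statements (1)--(3) of
Theorem~\ref{necessary} hold, and (\ref{vi}) also holds for all $u\in\Ad$.
\end{corollary}

\begin{proof}
By continuity, $u^o$ minimizes $J$ on the convex set $\overline\U$. Applying
Lemma~\ref{increment} to $u^o+\varepsilon(u-u^o)$ gives (\ref{vi}) for all
$u\in\overline\U$. It remains to check that $\U(u^o)\subset\overline\U$, since then
$u^o$ solves Problem~\ref{team}.

Fix $i$. If $\A^i$ is a single point there is nothing to check, so let $a\ne b$ lie
in $\A^i$. Let $s<T$, and let $E$ be an event determined by the path on $[0,s]$ of
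the process that generates $\G^{i,u^o}$. Define $u=u^o$ on $[0,s)$. On $[s,T]$, set
$u^i=a1_E+b1_{E^c}$ and give the other DMs constant deterministic actions. By
uniqueness, $u$ and $u^o$ produce the same observations and innovations on $[0,s]$.
Hence $u\in\Ad\subset\overline\U$, and so $E\in\mathcal F^i_t$ for all $t>s$. Right
continuity and completeness give $\G_s^{i,u^o}\subset\mathcal F_s^i$ for all $s<T$.
\end{proof}

\subsection{Sufficient Conditions of Optimality}

\begin{theorem}[Sufficient conditions for team optimality]\label{sufficient}
Suppose Assumptions~\ref{main} hold, and let $u^o\in\Ad$ satisfy
(\ref{pointwise}). If $\varphi$ is convex and $\Ham(t,\cdot,p^o(t),\cdot)$ is convex
on $\R^n\times\A$ for almost every $(t,\omega)$, then $u^o$ solves
Problem~\ref{team}.
\end{theorem}

\begin{proof}
Let $u\in\U(u^o)$. Putting $a=u^i_t$ in (\ref{pointwise}), integrating and summing
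gives $(\Ham_u^o,u-u^o)_2\ge0$. Convexity gives $R(u)\ge0$ in (\ref{remainder}).
Now apply (\ref{identity}).
\end{proof}

Under these convexity conditions, every solution of Problem~\ref{pbp} therefore
solves Problem~\ref{team}.

\section{An Example from Communication and Filtering}
\label{example}

This section is not part of the proof. It shows that Problem~\ref{team} cannot be
replaced by Problem~\ref{closed} in Theorems~\ref{necessary} and~\ref{sufficient}.
The mechanism is the one known from Witsenhausen \cite{Witsenhausen}: the action of
one DM changes the quality of the information of another.

Let $N=2$, $T=1$, $\A^1=[0,1]$ and $\A^2=[-1,1]$. The state is
$(\alpha,\rho,\theta)$, where the message $\theta$ is constant in time and equals
$\pm1$ with equal probabilities. DM 1 sets the gain of a channel, and DM 2
estimates the message:
\[
 d\alpha=u^1_t\,dt,\quad d\rho=|\alpha|^2dt,\quad\alpha(0)=\rho(0)=0,\qquad
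 dy^1=dB^1,\quad dy^2=\alpha\theta\,dt+dB^2 .
\]
For a scalar Brownian motion $b$ and $r\ge0$, put $\tau_r=\tanh(r+b(r))$ and
$e(r)=1-\E\tau_r$. It\^o's formula gives
\[
 e'(r)=-\E\{(1-\tau_r^2)(1-\tau_r)\}<0 .
\]
With $e(r)=1-r$ for $r<0$, the function $e$ is $C^1$ with bounded derivative. Take
\[
 \ell=|u^2-\theta|^2-e(\rho),\qquad\varphi=0 .
\]
The state stays in $[0,1]^2\times[-1,1]$. We multiply the coefficients $|\alpha|^2$
and $\alpha\theta$ by a smooth compactly supported function equal to one near this
box. Then Assumptions~\ref{main} hold, as do the conditions on the coefficients and
action sets in \cite[Theorem 2]{CA}.

\begin{theorem}\label{counter}
In this example, for both (FIS) and (IIS), the strategy
\[
 u_t^{1,o}=1,\qquad u_t^{2,o}=\tanh\Big(t\,y^2(t)-\int_0^ty^2(s)\,ds\Big),
\]
which is Lipschitz in the observation path, solves Problem~\ref{closed}. It violates
(\ref{pointwise}), and it violates (\ref{vi}) at the admissible strategy $u=(0,0)$.
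\end{theorem}

\begin{proof}
Let $u\in\Ad$. Since $y^1=I^1=B^1$, the processes $\alpha$ and $\rho$ are functions
of $B^1$, which is independent of $(\theta,B^2)$. Put $L(t)=\int_0^t\alpha\,dy^2$.
Conditionally on $B^1$, the Cameron--Martin formula shows that the likelihood ratio
of $\theta=1$ to $\theta=-1$ is $e^{2L(t)}$. Hence
\[
 \E\{\theta\,|\,B^1,\ y^2(s),\,s\le t\}=\tanh L(t).
\]
As $L$ is continuous, this persists for the right continuous filtration. Given
$B^1$, the variable $\theta L(t)$ is Gaussian with mean and variance $\rho(t)$.
Therefore
\[
 \E|\theta-\tanh L(t)|^2=1-\E\tanh(\theta L(t))=\E\,e(\rho(t)),
\]
and orthogonality gives
\[
 J(u)=\E\int_0^1|u^2_t-\tanh L(t)|^2dt\ge0 .
\]
For $u^o$ we have $\alpha(t)=t$ and $u^{2,o}=\tanh L$. Also
\[
 L(t)=\int_0^ts\,dI^2(s)+\int_0^ts^2\tanh L(s)\,ds,
\]
so Picard iteration shows that $L$ is adapted to the innovations. Thus $u^o\in\Ad$
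for both information structures, and $J(u^o)=0$ is the minimum.

Near the box,
$\Ham=\psi^\alpha u^1+\psi^\rho|\alpha|^2+|u^2-\theta|^2-e(\rho)$. The first two
components of the adjoint are therefore deterministic, and for $t<1$,
\[
 \psi^\rho(t)=-\int_t^1e'(s^3/3)\,ds>0,\qquad
 \psi^\alpha(t)=\int_t^12s\,\psi^\rho(s)\,ds>0 .
\]
For $i=1$ and $a=0$, the left side of (\ref{pointwise}) is $-\psi^\alpha(t)<0$.
Since $\E\{(u_t^{2,o}-\theta)u_t^{2,o}\}=0$, the left side of (\ref{vi}) at $u=(0,0)$
is $-\int_0^1\psi^\alpha\,dt<0$.
\end{proof}

\begin{remark}
To see that sufficiency also fails for Problem~\ref{closed}, delete the state $\rho$
and the cost $-e(\rho)$. The Hamiltonian $\psi^\alpha u^1+|u^2-\theta|^2$ is then
convex. At the strategy $(0,0)$ we have $\psi^\alpha=0$ and $y^2=I^2=B^2$, so both
conditional gradients vanish and (\ref{pointwise}) holds. Its pay-off is $1$,
whereas the strategy of Theorem~\ref{counter} has pay-off
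$\int_0^1e(t^3/3)\,dt<1$.
\end{remark}

\section{Conclusions and Future Work}
\label{conclusion}

Over convex strategy sets, the team optimality conditions follow from the estimate
(\ref{half}), the duality (\ref{duality}) and the identity (\ref{identity}). The
information structure enters only through the permitted variations and the final
projection. We leave two questions.

\textbf{(F1)} Which hypotheses weaker than Assumptions~\ref{density} still give
(\ref{pointwise}) for Problem~\ref{closed}?

\textbf{(F2)} Strategy-dependent information is treated in \cite{CAG} by a change
of measure. The coefficients of the resulting system are not globally Lipschitz. Can
the present argument be adapted to it at comparable length?

\end{document}
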